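# Necessary and Sufficient Gain Conditions for Randomized Semi-Infinite Programming Algorithms

Claude

*Autonomous unpublished manuscript*

**Summary.** This paper concerns a penalty algorithm for semi-infinite programming that samples one constraint per iteration. For step sizes $\gamma_n$ with divergent sum and penalty parameters $\delta_n$, we give an explicit necessary and sufficient condition under which a version with capped steps and restarts converges almost surely to the solution set of every convex problem whose solution set is non-empty and bounded. No constraint qualification, smoothness, moment or stability assumption is needed. For monotone gains the condition reads $\delta_n\to\infty$ and $\gamma_n\log n\to0$. The same condition makes bounded trajectories approach the stationary set of a regular nonconvex objective whose stationary values contain no interval. Here the constraints may be convex, or they may be smooth and nonconvex if a Mangasarian–Fromovitz condition holds, the penalty has no infeasible stationary points, and $\gamma_n\delta_n\to0$.

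**Keywords and phrases:** Semi-infinite programming, constraint sampling, stochastic approximation, almost sure convergence, nonconvex optimization.

## 1 Introduction

We consider the minimization of a function of finitely many variables subject to inequalities $g(x,y)\le0$, where $y$ ranges over a possibly uncountable set. Such problems occur in robust design and approximation (see e.g. [14]). Testing a single point for feasibility is already a global optimization problem, which makes algorithms that inspect one random constraint at a time attractive.

An algorithm of this type was proposed by Tadić, Meyn and Tempo [20]. Their main result, [20, Theorem 4], states that its iterates approach the solution set almost surely on the event that they are bounded. The problem is assumed convex and smooth, with fourth-moment bounds, and the gains satisfy $\sum\gamma_n=\infty$, $\delta_n\uparrow\infty$ and $\sum\gamma_n^2\delta_n^2<\infty$.

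Much of the later theory builds on the random feasibility steps of Polyak [18]. Almost sure convergence for convex problems is proved in [17, 21], and the associated continuous-time dynamics are identified in [4]. These results use square-summable steps and an error bound, known as linear regularity, of the form
$$d^2(x,D)\le c\,\mathsf E\big(\max\{0,g(x,Y)\}^2\big),$$
where $D$ is the feasible set and $Y$ is the sampled index. The rates in [7, 16] also rely on this bound, and those in [12] assume a Lagrange multiplier. With a continuum of constraints the bound can fail even for a strictly feasible linear program in one variable (see Section 3.3). For nonconvex problems with finitely many constraints, [15] obtains a Karush–Kuhn–Tucker limit point of a double-loop penalty method under a linear independence condition, and [9] proves almost sure convergence of a different method for expectation constraints.

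This paper strengthens [20, Theorem 4] in three ways.

1. The gain condition is replaced by one that is necessary and sufficient. For $\gamma_n=n^{-a}$ and $\delta_n=n^b$ with $0<a\le1$ and $b>0$, the capped algorithm admits all pairs $(a,b)$, whereas [20] requires $a-b>1/2$.
2. For convex constraints, capping removes the smoothness and moment assumptions, and no error bound takes their place. If the feasible sublevel sets of the objective are bounded, restarts also remove the stability assumption.
3. Convexity of the objective is replaced by regularity and a Sard-type condition, with convergence to stationary points. Smooth nonconvex constraints are covered under the further conditions listed in the Summary.

Unlike several of the results based on an error bound, ours give convergence to a set, provide no rate, and use exact subgradients of the objective.

Several ingredients are borrowed. The cap is Polyak's step length [18], used as in [1], and the restarts are the expanding truncations of [8]. Proving feasibility first and optimality second follows the deterministic theory of [13]. Limiting trajectories are characterized by a variational inequality as in [6], and are analyzed as in [3, 11]. Logarithmic step-size conditions are known to be sufficient for stochastic approximation with sub-Gaussian noise [2]. The main new step is an estimate for the sampled constraints that replaces the error bound and holds under the exact gain condition.

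Section 2 describes the problem and the gain condition. Section 3 presents the algorithms and the main results, whose proofs are collected in the Appendix.

## 2 Semi-Infinite Programs and Gain Sequences

### 2.1 The optimization problem

Let $\mathcal Y\subseteq\mathbb R^q$ be closed, and let $g:\mathbb R^p\times\mathcal Y\to\mathbb R$ be continuous in each argument. The problem is
$$\text{Minimize } f(x)\quad\text{over}\quad D=\{x\in\mathbb R^p: g(x,y)\le0,\ \forall y\in\mathcal Y\}. \tag{1}$$
We assume that $D\neq\emptyset$, and write $D^*$ for the set of minimizers. The Euclidean distance is denoted by $d$, and $B_\rho$ is the closed ball of radius $\rho$ about the origin.

Throughout, $f$ is locally Lipschitz and *regular* [10]: its directional derivatives exist and satisfy $f'(x;e)=\max_{u\in\partial f(x)}u^Te$, where $\partial f$ is the Clarke subdifferential. Convex functions, $C^1$ functions and finite maxima of $C^1$ functions have this property. The map $\partial f$ is locally bounded and upper semicontinuous, with compact convex values.

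For $x\in D$, let $N_D(x)$ consist of the vectors $v$ such that $v^T(z-x)\le o(\|z-x\|)$ as $z\to x$ in $D$. The set of stationary points is
$$S=\{x\in D: 0\in\partial f(x)+N_D(x)\}.$$
If $f$ and $D$ are convex, then $S=D^*$.

As in [20], we fix a probability measure $\mu$ with support $\mathcal Y$, and a differentiable convex function $h$ that vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. The associated penalty is
$$\psi(x)=\int h(g(x,y))\,\mu(dy). \tag{2}$$

### 2.2 The gain condition

The gains are deterministic sequences $\gamma_n\in(0,\infty)$ and $\delta_n\in(0,\infty]$. We always assume $\sum\gamma_n=\infty$, since otherwise the iterates need not reach a distant solution even when there are no constraints. Let
$$\alpha_n=\gamma_n\delta_n,\qquad t_n=\gamma_1+\dots+\gamma_n,\qquad t_0=0.$$
For $T>0$ and $k\ge0$, define
$$W_k(T)=\{n\ge1: kT<t_n\le(k+1)T\},$$
$$\nu_k(T)=\min\Big\{|J|: J\subseteq W_k(T),\ \sum_{n\in W_k(T)\setminus J}\alpha_n\le1\Big\}.$$
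Thus $\nu_k(T)$ is the least number of samples that must miss the violated constraints for the penalty weight applied during the $k$th window to be at most one.

**G** *$\sum_{k}r^{\nu_k(T)}<\infty$ for all $r\in(0,1)$ and $T>0$.*

**Proposition 1.**

*(i) Assumption G implies $\gamma_n\to0$.*

*(ii) Assumption G holds if $\delta_n\to\infty$ and $\sum_n e^{-c/\gamma_n}<\infty$ for every $c>0$. The latter is true if $\sum\gamma_n^2<\infty$ or $\gamma_n\log n\to0$.*

*(iii) If $\{\gamma_n\}$ is non-increasing and $\{\delta_n\}$ is non-decreasing, then G holds if and only if $\delta_n\to\infty$ and $\gamma_n\log n\to0$.*

## 3 Algorithms

Let $\{Y_n\}_{n\ge1}$ be i.i.d. with law $\mu$, and let $X_0$ be deterministic. For differentiable data and finite $\delta_n$, the algorithm of [20] is
$$X_{n+1}=X_n-\gamma_{n+1}\big(\nabla f(X_n)+\delta_{n+1}h'(g(X_n,Y_{n+1}))\nabla_xg(X_n,Y_{n+1})\big). \tag{3}$$

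We shorten the constraint step whenever it would cross the boundary of the linearized constraint. Let $g_{n+1}=g(X_n,Y_{n+1})$, and let $a_{n+1}$ be a subgradient or gradient of $g(\cdot,Y_{n+1})$ at $X_n$. Put $\ell_{n+1}=0$ if $g_{n+1}\le0$, and otherwise
$$\ell_{n+1}=\min\{\alpha_{n+1}h'(g_{n+1}),\ g_{n+1}/\|a_{n+1}\|^2\}, \tag{4}$$
where the ratio is $\infty$ if $a_{n+1}=0$. The *capped algorithm* is
$$Z_{n+1}=X_n-\ell_{n+1}a_{n+1},\qquad X_{n+1}=Z_{n+1}-\gamma_{n+1}u_{n+1}, \tag{5}$$
with $u_{n+1}\in\partial f(X_n)\cup\partial f(Z_{n+1})$. Subgradients are chosen as measurable functions of the samples drawn so far.

If $u_{n+1}=\nabla f(X_n)$ and the first term in (4) is the smaller, then (5) coincides with (3). The choice $\delta_n=\infty$, $u_{n+1}\in\partial f(Z_{n+1})$ gives the method of [17] with unit relaxation and no auxiliary projection.

The *restarted algorithm* uses, in addition, arbitrary finite radii $R_0<R_1<\cdots$ tending to infinity. If $j$ restarts have occurred and (5) produces a point of norm greater than $R_j$, then $X_{n+1}$ is set to $X_0$ and one more restart is counted. The gains are not reset.

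### 3.1 Convex Constraints

We use the following assumptions:

**A1** *$g(\cdot,y)$ is convex for each $y\in\mathcal Y$.*

**A2** *The set $f(S)$ contains no interval of positive length.*

**A3** *The set $\{x\in D:f(x)\le c\}$ is bounded for each $c\in\mathbb R$.*

Assumption A1 places no restriction on the growth or integrability of $g$, and $D$ may have empty interior.

Assumption A2 holds for convex problems, where $f(S)$ has at most one element. It also holds if $f$, $g$ and $\mathcal Y$ are semialgebraic, since a lower semicontinuous semialgebraic function has finitely many critical values [5].

For convex problems, Assumption A3 holds whenever $D^*$ is non-empty and bounded [19, Corollary 8.7.1].

**Theorem 1.** *Suppose that G, A1 and A2 hold.*

*(i) For the capped algorithm, w.p.1 on the event $\{\sup_n\|X_n\|<\infty\}$, the sequence $\{f(X_n)\}$ converges and $d(X_n,S)\to0$.*

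*(ii) Suppose that A3 also holds. For the capped algorithm, w.p.1 either $\|X_n\|\to\infty$ or $\{X_n\}$ is bounded. For the restarted algorithm, w.p.1 there are finitely many restarts, $\{f(X_n)\}$ converges, and $d(X_n,S)\to0$.*

**Corollary 1.** *Suppose that G and A1 hold, $f$ is convex, and $D^*$ is non-empty and bounded. Then the restarted algorithm satisfies*
$$\lim_{n\to\infty}d(X_n,D^*)=0\quad w.p.1.$$

Some safeguard such as restarting is needed: without it the iterates diverge for $f(x)=x^4$, $g\equiv-1$, $\gamma_n=1/n$ and $X_0=1$.

The original recursion (3) is covered whenever the cap is eventually inactive. The following assumptions ensure this:

**B1** *$f$ and each $g(\cdot,y)$ are convex and differentiable. For each $\rho\ge1$ there is a measurable $\phi_\rho:\mathcal Y\to[1,\infty)$ such that, on $B_\rho$, both $h'(g(\cdot,y))$ and $\nabla_xg(\cdot,y)$ are bounded by $\phi_\rho(y)$ and have Lipschitz constant $\phi_\rho(y)$.*

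**B2** *Each $\delta_n$ is finite, and $\sum_n\mu\{y:4\alpha_n\phi_\rho^2(y)>1\}<\infty$ for each $\rho\ge1$.*

**Theorem 2.** *Let $\{X_n\}$ be generated by (3), and suppose that G, B1 and B2 hold. Then $d(X_n,D^*)\to0$ w.p.1 on the event $\{\sup_n\|X_n\|<\infty\}$.*

This contains [20, Theorem 4]. There, G follows from Proposition 1(ii), and B2 follows from Markov's inequality because $\sum\alpha_n^2<\infty$ and $\int\phi_\rho^4\,d\mu<\infty$. If each $\phi_\rho$ is bounded, then $\alpha_n\to0$ is enough for B2.

### 3.2 Nonconvex Constraints

We now replace A1 with the following:

**C1** *Each $g(\cdot,y)$ is differentiable. For each $\rho$, the functions $g$ and $\nabla_xg$ are bounded on $B_\rho\times\mathcal Y$, and $\nabla_xg(\cdot,y)$ is Lipschitz on $B_\rho$ uniformly in $y$. Moreover, $h'$ is locally Lipschitz.*

**C2** *For each $x\in D$ there are $\varepsilon>0$ and a unit vector $e$ such that $e^T\nabla_xg(x,y)\le-\varepsilon$ whenever $g(x,y)\ge-\varepsilon$.*

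**C3** *$\nabla\psi$ does not vanish outside $D$.*

When $\mathcal Y$ is compact and $g$, $\nabla_xg$ are jointly continuous, C2 is the usual Mangasarian–Fromovitz condition, and $S$ is the set of Karush–Kuhn–Tucker points (see [14]). Assumption C3 is the one used in [20] for the feasibility problem.

**Theorem 3.** *Suppose that G, A2 and C1–C3 hold, that each $\delta_n$ is finite, and that $\alpha_n\to0$. Let $\{X_n\}$ be generated by (5), or by (3) if $f$ is differentiable. Then, w.p.1 on the event $\{\sup_n\|X_n\|<\infty\}$, the sequence $\{f(X_n)\}$ converges and $d(X_n,S)\to0$.*

### 3.3 Necessity of the Gain Condition

A single linear program shows that G cannot be weakened. Let $\mu$ be the standard normal law on $\mathbb R$, and consider
$$\text{Minimize } -x\quad\text{subject to}\quad x-\sin^2y\le0,\quad\forall y\in\mathbb R. \tag{6}$$
Here $D=(-\infty,0]$ and $S=D^*=\{0\}$. Assumptions A1–A3 hold. If $h'$ is locally Lipschitz, then so do C1–C3, and B1 holds with bounded $\phi_\rho$. Linear regularity fails, since $\mathsf E(\max\{0,g(x,Y_1)\}^2)$ is of order $x^{5/2}$ as $x\downarrow0$.

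**Theorem 4.** *Suppose that G fails. Apply to (6) the recursion (3), the capped algorithm, or the restarted algorithm with $X_0\ne0$. Then*
$$\mathsf P(X_n\to0)=0.$$
*If $\{\alpha_n\}$ is bounded and $\delta_n\to\infty$, then the iterates are nevertheless bounded.*

Combining this with Corollary 1 and Theorem 2 gives the characterization.

**Corollary 2.** *Assumption G is necessary and sufficient for the restarted algorithm to satisfy $d(X_n,D^*)\to0$ w.p.1, from every initial point, on every convex problem whose solution set is non-empty and bounded.*

*If $h'$ is locally Lipschitz, $\alpha_n\to0$ and $\delta_n\to\infty$, then G is also necessary and sufficient for the conclusion of Theorem 2 to hold on every problem that satisfies B1 with bounded $\phi_\rho$.*

## 4 Conclusion

For convex problems with a non-empty bounded solution set, one explicit condition on the gains decides whether the restarted algorithm always converges. Under the additional hypotheses of Theorems 1 and 3, the same condition governs convergence to stationary points of nonconvex problems.

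It would be useful to allow noisy evaluations of the objective, and to determine whether A2 can be dropped. Rates of convergence would require quantitative information on how often $\mu$ detects a small violation.

## Appendix

Let $\mathcal F_n=\sigma\{Y_1,\dots,Y_n\}$, and let $K_j=\{x\in B_j:d(x,D)\ge1/j\}$ for $j\ge1$. Every compact set disjoint from $D$ lies in some $K_j$. We use repeatedly that if $\gamma_n\to0$, then $\sum_{n\in W_k(T)}\gamma_n\to T$ as $k\to\infty$.

### Proof of Proposition 1

(i) If $\gamma_n>2T$, then $(t_{n-1},t_n)$ contains an interval $(kT,(k+1)T]$, and $\nu_k(T)=0$ for this $k$. Under G this can happen only finitely often.

(ii) The hypothesis implies $\gamma_n\to0$. Let $J_k$ attain the minimum defining $\nu_k(T)$. Since $\delta_n\to\infty$, the sum of $\gamma_n$ over $W_k(T)\setminus J_k$ tends to zero. Hence $\nu_k(T)\max_{n\in W_k(T)}\gamma_n\ge T/2$ for large $k$. With $c=(T/2)\log(1/r)$, this gives $r^{\nu_k(T)}\le\sum_{n\in W_k(T)}e^{-c/\gamma_n}$, and G follows. The last assertion of (ii) is elementary.

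(iii) Sufficiency follows from (ii), so suppose that G holds. If $\delta_n\le\bar\delta<\infty$ for all $n$, then $\nu_k(1/(2\bar\delta))=0$ for large $k$, which is impossible. Thus $\delta_n\to\infty$.

For large $k$ and $n\in W_{k+1}(1)$, monotonicity gives $\nu_k(1)\gamma_n\le|W_k(1)|\gamma_n\le2$. Since $e^{-s}\le1/s$ for $s>0$,
$$\sum_{n\in W_{k+1}(1)}e^{-c/\gamma_n}\le\sum_{n\in W_{k+1}(1)}\frac{2\gamma_n}{c}\,e^{-c\nu_k(1)/4}\le\frac4c\,e^{-c\nu_k(1)/4}.$$
Therefore $\sum_ne^{-c/\gamma_n}<\infty$ for each $c>0$. The terms are non-increasing, so $ne^{-c/\gamma_n}\to0$, and $\gamma_n\log n\le c$ for large $n$. ∎

### Preliminary Results

In this part we assume G, together with either A1 (the *convex case*) or C1, C2 and $\alpha_n\to0$ with each $\alpha_n$ finite (the *smooth case*).

**Lemma 1.** *Let $I_n\in\{0,1\}$ be $\mathcal F_n$-measurable, with $\mathsf P(I_n=1\mid\mathcal F_{n-1})\ge\theta>0$. Then w.p.1, for each $\tau>0$,*
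$$\sum_{i=m+1}^n\min\{\alpha_i,1\}I_i\to\infty\quad\text{as }m\to\infty,$$
*uniformly over $n$ such that $t_n-t_m\ge\tau$.*

*Proof.* Let $\beta_i=\min\{\alpha_i,1\}$. Fix $T$, and take $k$ so large that $\nu=\nu_k(T)\ge1$. Sums below are over $W_k(T)$. Let $s$ be the $\nu$th largest $\beta_i$ in this window, and put
$$w_i=\min\{\beta_i/s,1\},\qquad M=\sum w_i.$$
Clearly $M\ge\nu$. After the $\nu-1$ largest $\alpha_i$ are deleted, the remaining $\alpha_i$ sum to more than one. The remaining $\beta_i$ therefore sum to at least one, and each is at most $s$. Hence also $M\ge1/s$.

Since $1-e^{-w}\ge w/2$ on $[0,1]$, we have $\mathsf E(e^{-w_iI_i}\mid\mathcal F_{i-1})\le e^{-\theta w_i/2}$. Iterated conditioning and Markov's inequality give
$$\mathsf P\Big(\sum w_iI_i\le\theta M/4\Big)\le e^{-\theta M/4}\le e^{-\theta\nu/4}.$$
Outside this event, $\sum\beta_iI_i\ge s\theta M/4\ge\theta/4$. By G and the Borel–Cantelli lemma, w.p.1 the last bound holds for every rational $T>0$ and all sufficiently large $k$. An interval of length $\tau$ contains at least $\tau/T-2$ of the intervals $(kT,(k+1)T]$, and $T$ is arbitrarily small. ∎

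**Lemma 2.** *Let $\{X_n\}$ be any sequence adapted to $\{\mathcal F_n\}$, and define $g_n$ and $\ell_n$ as in (4). Then w.p.1, for all $j\ge1$ and $\tau>0$,*
$$\sum_{i=m+1}^n\ell_ig_i\to\infty\quad\text{as }m\to\infty,$$
*uniformly over $n$ such that $t_n-t_m\ge\tau$ and $X_m,\dots,X_{n-1}\in K_j$.*

*Proof.* Let $L(y)$ be the Lipschitz constant of $g(\cdot,y)$ on $B_{j+1}$. It is finite and measurable, and it bounds the subgradients at points of $K_j$.

For $\bar x\in K_j$, the set $\{y:g(\bar x,y)>0\}$ is non-empty and open in $\mathcal Y$, so it has positive measure. Hence for some $\varepsilon\in(0,1)$ the set $\{y:g(\bar x,y)\ge2\varepsilon,\ L(y)\le1/\varepsilon\}$ has positive measure. On this set, $g(x,y)\ge\varepsilon$ whenever $\|x-\bar x\|\le\varepsilon^2$. By compactness of $K_j$ there are $\varepsilon,\theta>0$ such that
$$U(x)=\{y:g(x,y)\ge\varepsilon,\ L(y)\le1/\varepsilon\}$$
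satisfies $\mu(U(x))\ge\theta$ for all $x\in K_j$.

Let $I_i$ be the indicator of the event that $X_{i-1}\notin K_j$ or $Y_i\in U(X_{i-1})$. If $X_{i-1}\in K_j$, then
$$\ell_ig_i\ge\min\{\alpha_i\varepsilon h'(\varepsilon),\varepsilon^4\}I_i\ge\min\{\varepsilon h'(\varepsilon),\varepsilon^4\}\min\{\alpha_i,1\}I_i.$$
Lemma 1 now applies. ∎

The rest of this part is pathwise, for a fixed sample at which the conclusion of Lemma 2 holds. An integer interval $[m,n]$ is called a *run in $B_\rho$* if $X_m,\dots,X_n\in B_\rho$ and $X_{m+1},\dots,X_n$ are given by (5), without restart.

Fix $\rho$, and let $\rho'=2\rho+d(0,D)+1$. Then $B_{\rho'}$ contains every point of $D$ that is nearest to a point of $B_\rho$. In the convex case put $\kappa=0$. In the smooth case let $\kappa\ge1$ be a Lipschitz constant for all $\nabla_xg(\cdot,y)$ on $B_{\rho'+1}$. For $X_i\in B_\rho$ and $z\in D\cap B_{\rho'}$, the inequality $g(z,Y_{i+1})\le0$ yields
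$$a_{i+1}^T(X_i-z)\ge g_{i+1}-\tfrac\kappa2\|X_i-z\|^2.$$

In the convex case this holds for all $z\in D$, and with (4) it implies $\|Z_{i+1}-X_i\|\le d(X_i,D)$. In the smooth case, $\|Z_{i+1}-X_i\|=O(\alpha_{i+1})$. In either case there is a constant $C\ge1$ such that $\|u_{i+1}\|\le C$ whenever $X_i\in B_\rho$.

Using $\ell_{i+1}^2\|a_{i+1}\|^2\le\ell_{i+1}g_{i+1}$ and $\|v+v'\|^2\le3\|v\|^2+\frac32\|v'\|^2$, we find that a step of (5) satisfies
$$\|Z_{i+1}-z\|^2\le(1+\kappa\ell_{i+1})\|X_i-z\|^2, \tag{7}$$
$$\begin{aligned}\|X_{i+1}-z\|^2\le{}&(1+\kappa\ell_{i+1})\|X_i-z\|^2-2\gamma_{i+1}u_{i+1}^T(X_i-z)\\&-\tfrac12\ell_{i+1}g_{i+1}+3C^2\gamma_{i+1}^2.\end{aligned} \tag{8}$$
In the convex case, (7) gives
$$\|X_{i+1}-z\|\le\|X_i-z\|+C\gamma_{i+1},\quad z\in D. \tag{9}$$

**Lemma 3.** *There are $\Delta_0>0$ and $A<\infty$, depending on $\rho$, such that every run $[m,n]$ in $B_\rho$ with $\Delta:=d(X_m,D)+C(t_n-t_m)\le\Delta_0$ satisfies*
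$$d(X_n,D)\le2\Delta,\qquad\|X_n-X_m\|\le3\Delta,\qquad\kappa\sum_{i=m+1}^n\ell_i\le A\Delta.$$

*Proof.* Let $z\in D$ be nearest to $X_m$. The first two bounds follow once $\|X_n-z\|\le2\Delta$. In the convex case (9) gives this, and the third bound is trivial.

In the smooth case, let $L$ bound $\|\nabla_xg\|$ on $B_{\rho'+1}\times\mathcal Y$. Take $\bar z\in D\cap B_{\rho'}$, with $\varepsilon$ and $e$ as in C2. By C1, for all $x$ near $\bar z$, the inequality $g(x,y)>0$ implies $g(\bar z,y)\ge-\varepsilon$, and hence $e^T\nabla_xg(x,y)\le-\varepsilon/2$. By compactness there is $\sigma>0$, depending only on $\rho$, such that $z$ admits a unit vector $e$ with
$$e^T\nabla_xg(x,y)\le-\sigma\quad\text{whenever }\|x-z\|\le\sigma\text{ and }g(x,y)>0.$$
Put $A=\kappa(3/\sigma+2L/\sigma^2)$, $\Delta_0=\min\{\sigma/2,1/A\}$ and $\Lambda_i=\ell_{m+1}+\dots+\ell_i$. By (7),
$$\|X_i-z\|\le\Delta e^{\kappa\Lambda_i/2},\quad m\le i\le n.$$

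We argue by induction. Suppose that $i<n$ and $\|X_j-z\|\le2\Delta$ for $m\le j\le i$; this is true for $i=m$. Then $e^T(X_i-X_m)\ge\sigma\Lambda_i-C(t_i-t_m)$, so $\sigma\Lambda_i\le3\Delta$. If $\ell_{i+1}>0$, then $\|a_{i+1}\|\ge\sigma$ and $g_{i+1}\le2L\Delta$, so $\ell_{i+1}\le2L\Delta/\sigma^2$. Thus $\kappa\Lambda_{i+1}\le A\Delta\le1$, and $\|X_{i+1}-z\|\le e^{1/2}\Delta\le2\Delta$. ∎

A sequence of runs $[m_j,n_j]$ in a fixed ball $B_\rho$ is called *asymptotically feasible* if $m_j\to\infty$ and $\max_{m_j\le i\le n_j}d(X_i,D)\to0$.

**Lemma 4.** *Let $[m_j,n_j]$ be asymptotically feasible. Suppose that $X_{m_j}\to\bar x$ and*
$$\liminf_j\,(t_{n_j}-t_{m_j})>0,\qquad\liminf_j\min_{m_j\le i\le n_j}f(X_i)\ge f(\bar x).$$
*Then $\bar x\in S$.*

*Proof.* Choose $\tau>0$ smaller than both $\Delta_0/C$ and $\liminf_j(t_{n_j}-t_{m_j})$. For large $j$, define functions on $[0,\tau]$ by
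$$x_j(t)=X_i,\quad w_j(t)=u_{i+1}\qquad\text{when }t_i\le t_{m_j}+t<t_{i+1}.$$
By Lemma 3, $\|x_j(t)-x_j(s)\|\le3C|t-s|+o(1)$, uniformly in $s$ and $t$. Along a subsequence, $x_j$ therefore converges uniformly to a Lipschitz function $x:[0,\tau]\to D$ with $x(0)=\bar x$, and $w_j$ converges weakly in $L^2$ to some $w$.

Since $\|Z_{i+1}-X_i\|\to0$ along the runs, $w_j(t)$ is a subgradient of $f$ at a point tending to $x(t)$. Mazur's lemma, with the upper semicontinuity and convex values of $\partial f$, gives $w(t)\in\partial f(x(t))$ for almost all $t$.

Sum (8) over the steps between times $s<t$, discard the terms $-\frac12\ell_{i+1}g_{i+1}$, and use the last bound of Lemma 3. In the limit, for all $z\in D\cap B_{\rho'}$,
$$\begin{aligned}\|x(t)-z\|^2-\|x(s)-z\|^2\le{}&-2\int_s^tw(\xi)^T(x(\xi)-z)\,d\xi\\&+AC(t-s)\max_{s\le\xi\le t}\|x(\xi)-z\|^2.\end{aligned} \tag{10}$$

Almost every $s\in(0,\tau)$ is a Lebesgue point of $w$ at which $w(s)\in\partial f(x(s))$ and both $x$ and $f\circ x$ are differentiable. Fix such an $s$, and put $v=-\dot x(s)-w(s)$. Dividing (10) by $t-s$ and letting $t\downarrow s$, we obtain
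$$2v^T(z-x(s))\le AC\|z-x(s)\|^2,\quad z\in D\cap B_{\rho'}.$$
Thus $v\in N_D(x(s))$. Taking $z=x(s\pm\eta)$ and letting $\eta\downarrow0$ shows that $v^T\dot x(s)=0$. Regularity of $f$ gives
$$\pm(f\circ x)'(s)=f'(x(s);\pm\dot x(s))\ge\pm w(s)^T\dot x(s).$$
Consequently $(f\circ x)'(s)=w(s)^T\dot x(s)=-\|\dot x(s)\|^2$.

By hypothesis $f(x(\tau))\ge f(x(0))$, so $x$ is constant. For any $s$ as above, we then have $w(s)\in\partial f(\bar x)$ and $-w(s)\in N_D(\bar x)$. ∎

**Lemma 5.** *Suppose that A2 holds.*

*(i) If $c<c'$, no asymptotically feasible sequence of runs satisfies $f(X_{m_j})\le c$ and $f(X_{n_j})\ge c'$ for all $j$.*

*(ii) Suppose that $\{X_n\}$ is bounded, that it obeys (5) for all large $n$, and that $d(X_n,D)\to0$. Then $\{f(X_n)\}$ converges and $d(X_n,S)\to0$.*

*Proof.* (i) Suppose that such runs exist. By A2 we may increase $c$, keeping $c<c'$, so that $c\notin f(S)$. Replace $m_j$ with the last index of the run at which $f(X_i)\le c$.

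Lemma 3 gives $\|X_{m_j+1}-X_{m_j}\|\to0$, and hence $f(X_{m_j})\to c$. Since $\|X_{n_j}-X_{m_j}\|$ is bounded away from zero, the same lemma gives $\liminf_j(t_{n_j}-t_{m_j})>0$. By Lemma 4, any limit point of $\{X_{m_j}\}$ belongs to $S$. The value of $f$ there is $c$, which is a contradiction.

(ii) Convergence of $\{f(X_n)\}$ follows from (i). If $X_{m_j}\to\bar x$, choose $n_j$ with $t_{n_j}-t_{m_j}\ge1$, and apply Lemma 4 to get $\bar x\in S$. So every limit point of the bounded sequence $\{X_n\}$ lies in $S$. ∎

### Proof of Theorem 1

**Lemma 6.** *In the convex case, fix $\rho,\tau,\varepsilon>0$. If $m$ is sufficiently large, then every run $[m,n]$ in $B_\rho$ with $t_n-t_m\ge\tau$ satisfies $d(X_n,D)\le\varepsilon$.*

*Proof.* We may assume that $\tau\le\varepsilon/(4C)$. Since $\gamma_i\to0$, we may also increase $m$ so that $\tau\le t_n-t_m\le2\tau$.

If $d(X_n,D)>\varepsilon$, then (9) shows that $d(X_i,D)\ge\varepsilon/2$ throughout the run. Summing (8) for one fixed $z\in D$ bounds $\sum_{i=m+1}^n\ell_ig_i$ by a constant independent of $m$ and $n$. For large $m$, this contradicts Lemma 2. ∎

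*Proof of Theorem 1.* If $\{X_n\}$ is bounded and obeys (5) for all large $n$, then Lemma 6 gives $d(X_n,D)\to0$, and Lemma 5(ii) applies. This proves (i).

For (ii), fix $z\in D$, and let $V(x)=\|x-z\|$. Given $R\ge1$, put $c=\max\{f(x):V(x)\le R+1\}$. By A3 there is $R'>R+2$ such that $f>c+1$ on $D\cap\{V=R'\}$. Let $\rho=R'+\|z\|$, and regard the capped algorithm as having an infinite restart radius.

We claim the following for all sufficiently large $m$: if $V(X_m)\le R$ and the current restart radius is at least $\rho$, then no further restart occurs, and $V(X_n)\le R'$ for all $n\ge m$.

If the claim fails, there are runs $[m_j,n_j]$ inside $\{V\le R'\}\subseteq B_\rho$, with $m_j\to\infty$ and $V(X_{m_j})\le R$, such that the point produced by (5) at step $n_j+1$ has $V>R'$. By (9), $V(X_{n_j})\to R'$, and $t_{n_j}-t_{m_j}>1/C$ for large $j$.

Let $m_j'$ be the first index with $t_{m_j'}-t_{m_j}\ge1/(2C)$. For large $j$ this difference is at most $1/C$. Hence $m_j'<n_j$ and $V(X_{m_j'})\le R+1$, so that $f(X_{m_j'})\le c$. By Lemma 6, the runs $[m_j',n_j]$ are asymptotically feasible. All limit points of $\{X_{n_j}\}$ thus lie in $D\cap\{V=R'\}$, and $f(X_{n_j})\ge c+1$ for large $j$. This contradicts Lemma 5(i), and proves the claim.

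For the capped algorithm, if $\|X_n\|$ does not tend to infinity, then $V(X_m)\le R$ infinitely often for some $R$. The claim shows that $\{X_n\}$ is bounded.

For the restarted algorithm, infinitely many restarts would give arbitrarily large $m$ with $X_m=X_0$ and an arbitrarily large current radius. The claim with $R\ge V(X_0)$ excludes this. After the last restart the iterates are bounded and obey (5), so the first paragraph applies. ∎

### Proof of Theorem 2

Fix $y$ and $\rho\ge2$, and write $\phi=\phi_\rho(y)$ and $F=h(g(\cdot,y))$. On $B_\rho$, the gradient $\nabla F$ is bounded by $\phi^2$ and has Lipschitz constant $2\phi^2$. For $x\in B_{\rho-1}$, the point $x'=x-\nabla F(x)/(2\phi^2)$ lies in $B_\rho$, and so
$$0\le F(x')\le F(x)-\|\nabla F(x)\|^2/(4\phi^2).$$
Convexity gives $h(t)\le th'(t)$. Therefore, whenever $g(x,y)>0$,
$$h'(g(x,y))\|\nabla_xg(x,y)\|^2\le4\phi^2g(x,y).$$
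It follows that the steps (3) and (5), with $u_{n+1}=\nabla f(X_n)$, coincide if $X_n\in B_{\rho-1}$ and $4\alpha_{n+1}\phi_\rho^2(Y_{n+1})\le1$.

By B2 and the Borel–Cantelli lemma, w.p.1 every bounded trajectory of (3) obeys (5) for all large $n$. Lemma 2 holds for any adapted sequence, so Lemmas 6 and 5(ii) apply. Since $S=D^*$, the proof is complete. ∎

### Proof of Theorem 3

By C1, $h'(t)/t$ is bounded for $t>0$ in any bounded set, and $\alpha_n\to0$. Thus for each $\rho$ there is a deterministic index beyond which the cap in (4) is inactive whenever $X_n\in B_\rho$. This allows (3) and (5) to be treated together.

We first show that $\liminf_nd(X_n,D)=0$ w.p.1 on bounded trajectories. Fix $j$. By C1, $\nabla\psi(x)=\mathsf E(h'(g(x,Y_1))\nabla_xg(x,Y_1))$ is locally Lipschitz. By C3, $\|\nabla\psi\|^2\ge2c>0$ on $K_j$. Hence there is a constant $C'$ such that, for all large $n$, on the event $\{X_n\in K_j\}$,
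$$\begin{aligned}\mathsf E(\psi(X_{n+1})\mid\mathcal F_n)&\le\psi(X_n)-2c\alpha_{n+1}+C'(\alpha_{n+1}^2+\gamma_{n+1})\\&\le\psi(X_n)-c\alpha_{n+1}+C'\gamma_{n+1}.\end{aligned}$$

For large $m$, let
$$\zeta=\inf\{n\ge m:X_n\notin K_j\},\qquad H_n=\sum_{i=m+1}^n(c\alpha_i-C'\gamma_i).$$
Since $\psi\ge0$, summation gives $\mathsf E(H_{\min\{\zeta,n\}})\le\sup_{B_j}\psi$ for all $n\ge m$. By G, for each $T$ the sum of $\alpha_i$ over $W_k(T)$ exceeds one when $k$ is large. Consequently $t_n^{-1}\sum_{i\le n}\alpha_i\to\infty$, and $H_n\to\infty$. In particular $\{H_n\}$ is bounded below, and Fatou's lemma gives $\zeta<\infty$ w.p.1. Since $j$ and $m$ are arbitrary, the assertion follows.

Now consider a trajectory contained in $B_\rho$, and let $0<\varepsilon\le\Delta_0/2$. Take a large $m$ with $d(X_m,D)\le\varepsilon$, and let $n$ be the last index with $C(t_n-t_m)\le\varepsilon$. By Lemma 3,
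$$d(X_i,D)\le4\varepsilon\quad\text{for }m\le i\le n,\qquad\sum_{i=m+1}^n\ell_i\le2A\varepsilon.$$
Since $g$ is bounded on $B_\rho\times\mathcal Y$, the sum $\sum_{i=m+1}^n\ell_ig_i$ is bounded independently of $m$. Also, $t_n-t_{m+1}\ge\varepsilon/(2C)$ for large $m$. Lemma 2 therefore forces $d(X_{m'},D)\le\varepsilon$ for some $m'\in(m,n]$.

Repeating the argument from $m'$ shows that $d(X_i,D)\le4\varepsilon$ for all $i\ge m$. Thus $d(X_n,D)\to0$, and Lemma 5(ii) completes the proof. ∎

### Proof of Theorem 4

In all three algorithms, a step without restart has the form
$$X_n=X_{n-1}+\gamma_n-b_n,\qquad0\le b_n\le\alpha_nh'(X_{n-1}-\sin^2Y_n),$$
with $b_n=0$ if $X_{n-1}\le\sin^2Y_n$. Since $X_0\neq0$ in the restarted algorithm, a trajectory that converges to zero has finitely many restarts.

Suppose first that $\gamma_n\ge c>0$ for infinitely many $n$. W.p.1, infinitely many of these indices have $\sin^2Y_n\ge1/2$. If $X_n\to0$, then $X_n-X_{n-1}\ge c$ at all sufficiently large such indices, which is a contradiction.

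Suppose next that $\gamma_n\to0$, and choose $r$ and $T$ with $\sum_kr^{\nu_k(T)}=\infty$. Take $\varepsilon>0$ so small that
$$\mathsf P(\sin^2Y_1>\varepsilon)\ge r,\qquad h'(\varepsilon)\le T/4.$$
Let $J_k$ attain the minimum defining $\nu_k(T)$, and let $E_k$ be the event that $\sin^2Y_n>\varepsilon$ for all $n\in J_k$. These events are independent, and $\mathsf P(E_k)\ge r^{\nu_k(T)}$. Hence w.p.1 infinitely many of them occur.

If $X_n\to0$, then for every large $k$ for which $E_k$ occurs,
$$\sum_{n\in W_k(T)}(X_n-X_{n-1})\ge\frac T2-h'(\varepsilon)\sum_{n\in W_k(T)\setminus J_k}\alpha_n\ge\frac T4.$$
This contradicts convergence.

Finally, let $\{\alpha_n\}$ be bounded and $\delta_n\to\infty$, so that $\gamma_n\to0$. For large $n$, the inequality $X_{n-1}\ge2$ implies $b_n\ge\min\{\alpha_nh'(1),1\}\ge\gamma_n$. Since $b_n\ge0$ always, the iterates are bounded above by some $M>0$. A step without restart increases $X_{n-1}$ if $X_{n-1}\le0$, and otherwise gives $X_n\ge-\alpha_nh'(M)$. The iterates are thus also bounded below. ∎
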